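# How many atoms can p-thresholding handle? All supports and any dynamic range, up to the Gerzon bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multichannel p-thresholding is usually said to need incoherent atoms and balanced coefficients. We ask what it needs when the synthesis and sensing dictionaries are designed together, the coefficients are independent Gaussians, and the number of channels is large. Let D = d(d+1)/2. For every d ≥ 7 and every bound R on the ratio of the variances, we give an explicit pair of dictionaries with D atoms in ℝ^d for which p-thresholding recovers every support. The synthesis atoms have two different norms, and normalized atoms cost at most one dimension. No pair with D+1 atoms has this property, and for R ≥ 2 no decoder at all can handle D+2 atoms. With K > D atoms, recovering all supports of size at most S forces (S−1)R < 6√(DK/(K−D)). For large d and polynomially bounded K, this bound is attained up to a factor O(√log d) when K ≥ D + d^{3/2}, and up to a constant when K ≥ 2D.

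## 1. A DESIGN PROBLEM AND ITS ANSWER

Imagine K sources, each with a signature φ_j ∈ ℝ^d of our choosing, and N sensors listening to them. An unknown set Λ of sources is active, so that sensor n records

$$y_n=\sum_{j\in\Lambda}x_n(j)\,\varphi_j ,\qquad n=1,\dots,N. \tag{1}$$

The x_n(j) are independent centred Gaussian variables. Their variances w_j ∈ [1,R] are unknown, and we call R the dynamic range. Given a sensing dictionary Ψ = (ψ_1,…,ψ_K) and a fixed p ∈ [1,∞), the p-thresholding algorithm of Schnass, Vandergheynst, Gribonval, Mailhé and Rauhut [1] returns the |Λ| indices with the largest scores Σ_n |⟨ψ_k,y_n⟩|^p. A tie between an active and an inactive index counts as a failure.

We choose the two dictionaries, but not which sources are active or how strong they are. For S ≥ 2, call the pair (Φ,Ψ) **(S,R)-uniform** if the probability of success tends to one as N → ∞, for every Λ with |Λ| ≤ S and all variances in [1,R]. The case S ≥ K−1 means that all supports are recovered. Atoms are real, and they are normalized only where we say so. Our question is for which d, K, S and R a uniform pair exists.

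The answer is expressed by two numbers,

$$D=\frac{d(d+1)}2,\qquad \tau=(S-1)R .$$

- If K ≤ D and d ≥ 7, uniform pairs exist for all S and R (Theorem 3.1).
- If K > D, no pair recovers all supports, and every uniform pair has τ < 6√(DK/(K−D)) (Theorem 4.1).
- If d is large and D + d^{3/2} ≤ K ≤ d^A for a fixed A, this bound is sharp up to a factor O(√log d). For 2D ≤ K ≤ d^A it is sharp up to a constant (Theorem 5.1).

Earlier guarantees for p-thresholding [1,2,3] require the interference on inactive atoms to be small compared with the response of active ones. Sensing dictionaries have accordingly been designed to reduce cross-correlations [4,5]. We show in Section 2 that for K > 2d the condition of [1] cannot certify uniformity beyond (S−1)(R−1) = 2d. Supports of size about d², up to logarithms, are known to be recoverable by fitting a model to the sample covariance [6,7], which requires solving an optimization problem.

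The designs below make the interference equal on all atoms, however large it is. That a common bias does not disturb a ranking was used in [8,9], where the bias comes from averaging over a fresh random dictionary in each channel. Here a single fixed pair has to produce it. For normalized Ψ = Φ this leads to equiangular lines, whose number is at most D by Gerzon's bound [10]. That bound is known to be attained only for d = 2, 3, 7 and 23. With a sensing dictionary, thresholding attains it in every dimension d ≥ 7.

## 2. WORST CASE SUPPORTS WITH AVERAGE CASE COEFFICIENTS

Define the K×K matrix

$$G_{ij}=\langle\psi_i,\varphi_j\rangle^2 .$$

Its entries are the inner products of the symmetric matrices ψ_iψ_i^⋆ and φ_jφ_j^⋆, so rank G ≤ D. Put w_j = 0 for j ∉ Λ. Then ⟨ψ_i,y_n⟩ is Gaussian with variance v_i = (Gw)_i.

**Lemma 2.1.** *A pair is (S,R)-uniform if and only if*

$$G_{ii}-G_{li}>R\sum_{j\in J}(G_{lj}-G_{ij}) \tag{2}$$

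*for all i ≠ l and all sets J of at most S−1 indices different from i and l.*

*Proof.* The score of atom i, divided by N, converges almost surely to c_p v_i^{p/2}, where c_p > 0. So the probability of success tends to one if v_i > v_l for all i ∈ Λ and l ∉ Λ. It tends to zero if v_i < v_l for some such i and l. If v_i = v_l, the two scores are exchangeable and the probability is at most 1/2.

It remains to consider

$$v_i-v_l=w_i(G_{ii}-G_{li})-\sum_{j\in\Lambda\setminus\{i\}}w_j(G_{lj}-G_{ij}).$$

Taking Λ = J∪{i}, w_i = 1 and w_j = R on J shows that (2) is necessary. For sufficiency, apply (2) with J = ∅ and with J the set of indices of the positive terms in the sum. ∎

In particular, uniformity does not depend on p, and it survives the deletion of atoms.

For p = 2 we can also count channels. Let v_i > v_l, and let ϱ be the correlation coefficient of ξ_n = ⟨ψ_i−ψ_l,y_n⟩ and ζ_n = ⟨ψ_i+ψ_l,y_n⟩. The two scores differ by Σ_n ξ_nζ_n. For standardized variables, E exp(−tξζ) = (1+2ϱt−(1−ϱ²)t²)^{−1/2}, and the infimum over admissible t > 0 is √(1−ϱ²). Hence

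$$\mathbb P(\text{score of } i\le\text{score of } l)\le e^{-N\varrho^2/2},\qquad \varrho^2=\frac{(v_i-v_l)^2}{\operatorname{Var}\xi_n\,\operatorname{Var}\zeta_n}\ge\Big(\frac{v_i-v_l}{v_i+v_l}\Big)^2. \tag{3}$$

Let us compare (2) with Theorem 3.1 of [1]. Without noise, the hypothesis of that theorem reads

$$R\,\max_{l\notin\Lambda}\sum_{j\in\Lambda}G_{lj}<\min_{i\in\Lambda}\sum_{j\in\Lambda}G_{ij}. \tag{4}$$

For R = 1 this is the exact condition. For R > 1 it is much more restrictive, because R multiplies the interference itself and not a difference.

Indeed, suppose that R > 1, that K > 2d, and that (4) holds for all supports of size S < K. Let l minimize G_ll. Take i ≠ l and a set J of S−1 other indices, and write f_i = Σ_{j∈J} G_ij. Condition (4) gives Rf_i < G_ll + f_l and Rf_l < G_ii + f_i, whence f_i < G_ii/(R−1). Now average over J and apply the standard inequality

$$(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2 \tag{5}$$

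to M = (⟨ψ_i,φ_j⟩/⟨ψ_i,φ_i⟩)_{i,j≠l}. We obtain K−1 ≤ d + d(K−2)/((S−1)(R−1)), and so (S−1)(R−1) ≤ 2d.

Next we determine what can be done without a sensing dictionary.

**Proposition 2.2.** *Let d ≥ 2 and K ≥ 3. Normalized (2,R)-uniform pairs with Ψ = Φ exist for every R if and only if ℝ^d contains K equiangular lines.*

*Proof.* For equiangular lines the right side of (2) vanishes and the left side is positive.

Conversely, put g_ij = 1−G_ij > 0 for i ≠ j, and let g be the largest of these numbers. Condition (2) gives |g_ij − g_lj| < g/R for distinct i, j, l. Hence all g_ij lie in [(1−2/R)g, g]. Let R → ∞ along a sequence for which the atoms converge. If g has a positive limit, the limiting lines are distinct and equiangular.

If g → 0, choose signs so that ⟨φ_i,φ_1⟩ > 0. Then ‖φ_i−φ_j‖²/g → 1 for i ≠ j. Along a subsequence, the points (φ_i−φ_1)/√g converge to K equidistant points, so K ≤ d+1. A regular simplex provides that many equiangular lines. ∎

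Equality in Gerzon's bound requires that d ≤ 3 or that d+2 be an odd square [10]. In all other dimensions, a single normalized dictionary with D atoms therefore fails for large R, already on supports of size at most two.

## 3. RECOVERING ALL SUPPORTS WITH d(d+1)/2 ATOMS

**Theorem 3.1.**

*(a) For d ≥ 3 there is a pair of normalized dictionaries with K = d(d−1)/2 atoms that is (S,R)-uniform for all S and R simultaneously. On any support of size at most S, 2-thresholding fails with probability at most K² exp(−N/(8dSR²)).*

*(b) For d ≥ 7 and every R ≥ 1 there is a pair with K = D atoms that is (S,R)-uniform for all S. On any support, 2-thresholding fails with probability at most K² exp(−8N/(R⁴d⁶)).*

The matrix behind (a) is classical. It is a multiple of the Gram matrix of equiangular lines for a form that is indefinite when d > 8; see Blokhuis [11]. The new step is the addition of d further atoms in (b).

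*Proof.* (a) Let **1** be the all-ones vector. Index the atoms by the two-element subsets ab of {1,…,d}, and set

$$\psi_{ab}=e_a+e_b,\qquad \varphi_{ab}=2(e_a+e_b)-\tfrac12\mathbf 1 .$$

Each family has constant norm, so normalizing does not change the ranking. For two such subsets i and j we have ⟨ψ_i,φ_j⟩ = 2|i∩j|−1. This is 3 if i = j and ±1 otherwise. Therefore

$$v_i=8w_i+\sum_j w_j ,$$

and every active atom has a larger variance than every inactive one.

For the probability bound, take i ∈ Λ, l ∉ Λ and z = ψ_i−ψ_l. The coordinates of z sum to zero, so

$$\sum_j\langle z,\varphi_j\rangle^2=4\sum_{a<b}(z_a+z_b)^2=4(d-2)\|z\|^2\le16d .$$

Thus Var ξ_n ≤ 16dR. Also Var ζ_n ≤ R(16+4(S−1)) ≤ 16SR and v_i−v_l ≥ 8. Apply (3) and a union bound.

(b) Keep these atoms, let W² = R·d(d−1)/2, and for a = 1,…,d add

$$\psi_a=\frac{2}{d-5}(\mathbf 1-e_a),\qquad \varphi_a=W\big(2e_a-\tfrac12\mathbf 1\big).$$

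The new inner products are ⟨ψ_bc,φ_a⟩ = ±W and

$$\langle\psi_c,\varphi_a\rangle=\begin{cases}-W,&c\ne a,\\[2pt] -W\frac{d-1}{d-5},&c=a,\end{cases}\qquad \langle\psi_c,\varphi_{ab}\rangle=\begin{cases}-1,&c\in\{a,b\},\\[2pt] -\frac{d-9}{d-5},&c\notin\{a,b\}.\end{cases}$$

Put

$$\gamma=\Big(\frac{d-1}{d-5}\Big)^2-1=\frac{8(d-3)}{(d-5)^2},\qquad \theta=1-\Big(\frac{d-9}{d-5}\Big)^2=\frac{8(d-7)}{(d-5)^2}.$$

Since d ≥ 7, we have 0 ≤ θ ≤ γ ≤ 8. In terms of the common level B = Σ_{ab} w_ab + W² Σ_a w_a, the variances are

$$v_{ab}=B+8w_{ab},\qquad v_c=B+\gamma W^2w_c-\theta\sum_{ab\,\not\ni\, c}w_{ab}.$$

Every inactive atom therefore has variance at most B. An active atom ab has variance at least B+8. So does an active atom c, because

$$v_c-B\ge\gamma R\Big[\binom d2-\binom{d-1}2\Big]=\gamma R(d-1)\ge8 .$$

Finally, all variances are at most B + 8RW² ≤ (d+9)RW² ≤ R²d³. Hence ϱ ≥ 4/(R²d³) in (3). ∎

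The pair in (b) need not be equiangular, but its defects all have the same sign. A new sensing atom may receive too little interference, and never too much. This is harmless when the atom is inactive, and its large weight W compensates when it is active. That weight disturbs no other comparison, because the atom interferes equally with all the others.

Both designs tolerate white Gaussian noise of any fixed level as N → ∞. It suffices that the sensing atoms have equal norms, since the noise then adds the same amount to every v_i. This holds in (a). In (b), replace (Φ,Ψ) by (Q^{−1/2}Φ, Q^{1/2}Ψ), where Q = I + ((d−9)/16)**11**^⋆. This matrix is positive definite for d ≥ 7, the matrix G is unchanged, and ψ^⋆Qψ = (d−1)/4 for both types of sensing atom.

The channel counts are large, and some polynomial growth is unavoidable. The number of atoms also cannot be increased by more than one through a change of algorithm. The next proposition records these two facts. It adapts the dimension count behind [6] and a testing argument of the kind used in [9].

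**Proposition 3.2.** *Consider any dictionary Φ and any decoder that is told |Λ|.*

*(a) If R ≥ 2 and K ≥ D+2, two different supports of equal size generate the same distribution for suitable variances in [1,R].*

*(b) If 4d ≤ S < K, success with probability at least 3/4 for all supports of size S and all variances in [1,R] requires N ≥ R²S²/(8d²).*

*Proof.* (a) The solutions of Σ x_jφ_jφ_j^⋆ = 0 form a space of dimension at least two. The odd continuous function max_j x_j + min_j x_j vanishes somewhere on its unit sphere. After scaling, we have a solution with x_i = 1, x_l = −1 and ‖x‖_∞ = 1. Put (w_i,w_l) = (1,0) and (w'_i,w'_l) = (0,1). Elsewhere put w_j = 1+x_j^+ and w'_j = 1+x_j^−. Then w−w' = x, so the two covariances agree.

(b) Fix S+1 atoms and let F be the sum of their matrices φ_jφ_j^⋆. The numbers φ_j^⋆F^†φ_j sum to at most d, so two of these atoms, i and l, satisfy φφ^⋆ ⪯ (d/S)F. Give the other S−1 atoms variance R. Their covariance C satisfies C ⪰ RF/2.

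Adding either i or l with variance 1 gives a law whose Kullback–Leibler divergence from N(0,C) is (s−log(1+s))/2 ≤ s²/4 per channel, where s = φ^⋆C^†φ ≤ 2d/(RS). By Pinsker's inequality, the two alternatives are within √(2N)·d/(RS) in total variation. This distance must be at least 1/2. ∎

So for S ≥ 4d the dependence on R in Theorem 3.1(a) is optimal. For S of order d², its channel count is within a factor O(d log d) of the best possible.

## 4. LIMITS OF P-THRESHOLDING WITH MORE ATOMS

We now turn to K > D. The results of this section assume nothing about norms or coherence.

**Theorem 4.1.** *Let (Φ,Ψ) be (S,R)-uniform with K > D atoms, and let τ = (S−1)R.*

*(a) We have τ < K−2. In particular, no pair with more than D atoms recovers all supports, even for R = 1.*

*(b) We have*

$$\tau<6\sqrt{\frac{DK}{K-D}} .$$

*(c) If K ≥ 2D and τ ≥ 12, then d ≥ τ log K/(30 log τ).*

Parts (a) and (b) rest on the following property of the kernel of G.

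**Lemma 4.2.** *For an (S,R)-uniform pair, every nonzero x ∈ ker G has nonzero positive and negative parts x^+ and x^−. At least one of them satisfies ‖x^±‖_1 > (1+τ)‖x^±‖_∞.*

*Proof.* The matrix G is nonnegative, and its diagonal is positive by (2) with J = ∅. Hence x has entries of both signs. Let x^+ be largest at i and x^− be largest at l.

Suppose that ‖x^+‖_1 ≤ (1+τ)x_i^+. The numbers t_j = x_j^+/(Rx_i^+), for j ≠ i,l, then lie in [0,1] and sum to at most S−1. So the vector t is a convex combination of indicators of sets J that are admissible in (2). Averaging (2) and using x_l^+ = 0 gives (Gx^+)_i > (Gx^+)_l.

If also ‖x^−‖_1 ≤ (1+τ)x_l^−, the same argument gives (Gx^−)_l > (Gx^−)_i. This contradicts Gx^+ = Gx^−. ∎

*Proof of Theorem 4.1.* Put m = K−D, so that dim ker G ≥ m.

(a) Each of x^+ and x^− in Lemma 4.2 has at most K−1 nonzero entries. Hence 1+τ < K−1.

(b) We first show that

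$$\tau<3K/\sqrt m. \tag{6}$$

For m = 1 this follows from (a). For m ≥ 2 we construct a short kernel vector with a peak of each sign.

Let p_1,…,p_K be the orthogonal projections of the standard basis of ℝ^K onto an m-dimensional subspace of ker G. Then Σ‖p_j‖² = m, and x_j = ⟨x,p_j⟩ for every x in that subspace. Choose i with ‖p_i‖ maximal, so that ‖p_i‖² ≥ m/K. Let q_j be the component of p_j orthogonal to p_i. Since Σ‖q_j‖² = m−1, some l has ‖q_l‖² ≥ (m−1)/K. Set

$$x=\frac{p_i}{\|p_i\|^2}-\lambda\frac{q_l}{\|q_l\|^2},\qquad \lambda=1+\frac{\langle p_i,p_l\rangle}{\|p_i\|^2}\in[0,2].$$

Then x_i = 1, x_l = −1, and

$$\|x\|_2^2\le\frac Km+\frac{4K}{m-1}\le\frac{9K}m .$$

Thus ‖x‖_1 ≤ 3K/√m, while ‖x^+‖_∞ and ‖x^−‖_∞ are both at least 1. Lemma 4.2 gives (6).

For K ≤ 2D, (6) implies (b). For K ≥ 2D, keep only 2D atoms. Then (6) gives τ < 6√D, which again implies (b).

(c) We adapt Alon's argument for perturbed identity matrices [12]. The entries of G need not be small, so we first subtract a suitable row.

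Write δ(i,l) = G_ii−G_li > 0. For any two distinct indices, δ(o,i) ≤ δ(i,o) holds in at least one of the two orders. So there is an index o for which I = {i ≠ o : δ(o,i) ≤ δ(i,o)} has at least (K−1)/2 elements. Define

$$H_{ij}=\frac{G_{ij}-G_{oj}}{\delta(i,o)},\qquad i,j\in I .$$

Then H_ii = 1. Applying (2) to (i,o) and to (o,i) gives |Σ_{j∈J} H_ij| < 1/R for all J ⊂ I∖{i} with |J| ≤ S−1. Among the positive off-diagonal entries of a row, the S−1 largest therefore sum to at most 1, and the others are at most 1/τ. The same holds for the moduli of the negative entries. For every integer k ≥ 1 it follows that

$$\sum_{j\in I}H_{ij}^{2k}\le3+|I|\,\tau^{-2k}.$$

Row i of the matrix (H_ij^k) lists the values at the points φ_j of a homogeneous polynomial of degree 2k in d variables. For k = ⌈6d/τ⌉, the rank r of this matrix therefore satisfies

$$r\le\binom{d+2k-1}{2k}\le\Big(e\big(1+\tfrac{\tau}{12}\big)\Big)^{2k}\le(\tau/2)^{2k}.$$

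By (5), |I| ≤ r(3+|I|τ^{−2k}) ≤ 3r+|I|/4. Hence |I| ≤ 4r ≤ τ^{2k} and K ≤ 3τ^{2k}. The proof of (b) gave τ < 6√D ≤ 6d, so k ≤ 12d/τ. Therefore

$$\log K\le\log3+24\,\frac d\tau\log\tau\le30\,\frac d\tau\log\tau .\qquad ∎$$

## 5. DICTIONARIES THAT NEARLY REACH THESE LIMITS

For K ≥ 2D, Theorem 4.1(b) allows only τ = O(d), which incoherent dictionaries achieve when K is polynomial in d. Closer to D it allows much more. We now show that this extra room can be used, in every large dimension.

**Theorem 5.1.** *For every A > 2 there is c > 0 such that, for all sufficiently large d, an (S,R)-uniform pair with K ≥ 2 atoms in ℝ^d exists in each of the following cases:*

*(a) τ ≤ cd/log K;*

*(b) K ≤ d^A and τ ≤ cd;*

*(c) D + d^{3/2} ≤ K ≤ d^A and*

$$\tau\le c\sqrt{\frac{DK}{(K-D)\log d}} .$$

Parts (a) and (b) follow from known incoherent dictionaries and are included for comparison. For (c) we use the following consequence of the existence of n/2+1 real mutually unbiased bases [13]; see also the proof of Theorem 2.5 in [14].

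> If n ≥ 4 is a power of 4, there is a set 𝒰 ⊂ {±1}^n made of n/2 classes of n vectors each. Distinct vectors in the same class are orthogonal, and vectors in different classes have inner product ±√n.

De Caen [15] obtained equiangular lines from 𝒰 by appending one coordinate per class. That uses too many dimensions for our purpose. We append short random labels instead, and we delete coordinates until the system exceeds the Gerzon bound of its own dimension. We then extend it to dimension d while keeping almost all of the excess.

*Proof.* Suppose there are numbers c_j and ε such that

$$|G_{ij}-c_j|\le\varepsilon\quad(i\ne j),\qquad G_{jj}\ge c_j+\tfrac12 . \tag{7}$$

The left side of (2) is then at least 1/2−ε, and the right side is at most 2τε. Since τ ≥ 1, the pair is uniform whenever τ < 1/(6ε).

(a) Take Ψ = Φ with independent entries ±d^{−1/2}. By Hoeffding's inequality, (7) holds with positive probability for c_j = 0 and ε = O(log K/d).

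(b) For a prime q and 1 < s ≤ q, DeVore [16] constructs q^s unit vectors in ℝ^{q²} with coherence at most (s−1)/q. Take √d/2 ≤ q ≤ √d, s = ⌈3A⌉ and Ψ = Φ. For large d there are at least d^A atoms, and (7) holds with c_j = 0 and ε = 4s²/d.

(c) Put m = K−D. If m > d²/(300 log d), then DK/(m log d) = O(d²), and (b) applies after decreasing c. So assume d^{3/2} ≤ m ≤ d²/(300 log d).

Choose a power n of 4 with d/8 < n ≤ d/2, and set

$$k=\lceil32m/d\rceil,\qquad r=n-k,\qquad \eta=\frac{\sqrt{k\log n}}{n}.$$

For large d we have √n ≤ k ≤ n/log n, and hence 1/n ≤ η ≤ 1/√n. All implied constants below are absolute.

*Step 1: n²/2 atoms in dimension r.* Choose a set T of 2k coordinates such that

$$\Big|\sum_{t\in T}u_tu'_t\Big|=O(\sqrt{k\log n})\quad\text{for all distinct }u,u'\in\mathcal U .$$

A uniformly random T has this property with positive probability. Indeed, each sum has mean at most 2k/√n ≤ 2√k in modulus, Hoeffding's inequality holds for sampling without replacement, and there are fewer than n⁴ pairs.

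In the same way, choose one label in {±1}^k for each class, so that labels of different classes have inner product O(√(k log n)). Write ℓ(u) for the label of the class of u, and ū for u with the coordinates in T deleted. In ℝ^r define

$$\psi_u=\big(\bar u,\ \ell(u)\big),\qquad \varphi_u=\Big(\frac{\bar u}{n},\ \frac{\ell(u)}{k\sqrt n}\Big).$$

The entries of ψ_u are ±1, and those of φ_u have modulus at most 1/n. Moreover,

$$\langle\psi_{u'},\varphi_u\rangle=\frac{\langle u,u'\rangle}{n}-\frac1n\sum_{t\in T}u_tu'_t+\frac{\langle\ell(u),\ell(u')\rangle}{k\sqrt n}.$$

For u = u' this equals 1−2k/n+1/√n = 1−o(1). For u ≠ u' the middle term is O(η). If u and u' are in the same class, the first term is 0 and the last is 1/√n. If they are in different classes, the first term is ±1/√n and the last is O(η√n/k) = O(η). In both cases

$$\langle\psi_{u'},\varphi_u\rangle=\pm n^{-1/2}+O(\eta). \tag{8}$$

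Change the signs of coordinates, in both families at once, so that one sensing atom becomes **1**. Discard that atom and its partner. By (8), all remaining u satisfy

$$\langle\mathbf 1,\varphi_u\rangle=\pm n^{-1/2}+O(\eta). \tag{9}$$

*Step 2: extension to dimension d.* Extend each φ_u by zeros. Extend each ψ_u by repeating its first coordinate in positions r+1,…,d. For all 2 ≤ a < b ≤ d with b > r, add the atoms

$$\psi_{ab}=\mathbf 1-2e_a-2e_b,\qquad \varphi_{ab}=e_a+e_b-e_1 .$$

The old inner products are unchanged. Using ψ_u(b) = ψ_u(1), φ_u(b) = 0 and (9), we find that the new ones are

$$\begin{aligned}
\langle\psi_u,\varphi_{ab}\rangle&=\psi_u(a)=\pm1,\\
\langle\psi_{a'b'},\varphi_{ab}\rangle&=1-2\,|\{a,b\}\cap\{a',b'\}|,\\
\langle\psi_{ab},\varphi_u\rangle&=\langle\mathbf 1,\varphi_u\rangle-2\varphi_u(a)=\pm n^{-1/2}+O(\eta).
\end{aligned}$$

So column ab of G has diagonal entry 9 and all other entries equal to 1. Column u has diagonal entry 1−o(1) and all other entries 1/n+O(η/√n). Thus (7) holds with c_ab = 1, c_u = 1/n and

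$$\varepsilon=O(\eta/\sqrt n)=O\big(\sqrt{m\log d}\,/\,d^2\big).$$

Since DK ≤ d⁴ in this range, the pair is uniform for the stated values of τ when c is small enough.

*Step 3: counting.* The number of atoms is

$$\frac{n^2}2-1+\binom{d-1}2-\binom{r-1}2\ \ge\ D-2d+\frac{n^2-r^2}{2}\ \ge\ D-2d+\frac{nk}2 .$$

Since nk/2 ≥ 2m and m ≥ 2d, this is at least D+m = K. Delete any surplus atoms. ∎

For example, let K = D+⌈d^β⌉ with 3/2 ≤ β ≤ 2. Theorems 4.1 and 5.1 show that the supremum of (S−1)R over all uniform pairs is d^{2−β/2+o(1)}.

## 6. CONCLUSIONS

With Gaussian coefficients, enough channels and jointly designed dictionaries, p-thresholding needs neither sparsity nor balance until the number of atoms passes d(d+1)/2. For d ≥ 7 this threshold is exact, and for R ≥ 2 it is within one atom of what any decoder can do.

The sensing dictionary is essential. In dimension 14 there are at most 28 equiangular lines [17], so a single normalized dictionary can handle only 28 atoms at large dynamic range. The pairs of Theorem 3.1 handle 91 normalized atoms, or 105 atoms of two norms.

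The advantage fades above the threshold. Once K ≥ 2D, no pair improves on incoherent dictionaries by more than a constant factor in τ for polynomial K, or by more than a factor O(log τ) in general (for τ ≥ 12).

Several questions are not settled here. For 0 < K−D < d^{3/2}, deleting atoms in Theorem 5.1(c) gives τ of order d^{5/4}/√log d, which does not match Theorem 4.1. We do not know whether the factor √log d is needed, nor whether D atoms can be reached for every R and d ≥ 7 with normalized synthesis atoms. The channel counts in Theorem 3.1 also exceed the lower bound of Proposition 3.2, and a design closing that gap would be the natural next step towards practical use.
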